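\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{\emph{#1}}}
\newcommand{\vcas}{\texttt{vCAS}}
\newcommand{\vrd}{\texttt{vRead}}
\newcommand{\takess}{\texttt{takeSnapshot}}
\newcommand{\readss}{\texttt{readSnapshot}}
\newcommand{\initTS}{\texttt{initTS}}
\newcommand{\VHead}{\texttt{VHead}}
\newcommand{\inv}{\mathit{inv}}
\newcommand{\res}{\mathit{res}}
\renewcommand{\figurename}{Algorithm}

\title{A Short Proof of Correctness for Constant-Time Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the camera and versioned CAS objects of Wei, Ben-David, Blelloch, Fatourou, Ruppert and Sun are linearizable and meet their stated time bounds. The algorithm and its assumptions are unchanged: the counter is unbounded, and an object is read only in snapshots taken after its creation.

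The original proof linearizes each update inside whichever call to a helping routine later succeeds, and justifies this choice with an inductive invariant. We instead order the operations on each object without looking at timestamps, and then merge these orders with a single sort. The sort key is the maximum of two non-decreasing quantities. Its monotonicity takes the place of the invariant.
\end{abstract}

\section{Introduction}

A query that visits many locations of a concurrent data structure needs a consistent view of them while updates continue. Wei et al.~\cite{WBBFRS} showed how to provide such a view for data structures built from compare\&swap (CAS) objects. Each object keeps a list of its timestamped versions, and a shared counter, the \emph{camera}, supplies the timestamps. Their main theorem says that this algorithm is linearizable, that reads, CASes and taking a snapshot need constant time, and that reading from a snapshot needs time proportional to the number of newer versions. It assumes an unbounded counter, and that no object is read in a snapshot older than the object.

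The theorem is delicate because a version enters its list \emph{before} it has a timestamp. Several processes may then read the counter and race to record what they saw. The proof in~\cite[Appendix~A]{WBBFRS} linearizes the update at the counter read of the process that will win this race. The value of an object is therefore sometimes in the first node of its list and sometimes in the second, and which one it is can depend on later steps. That proof uses seven lemmas and an observation. At its center is a three-case invariant that locates the value, proved by induction over the steps of the execution.

\myparagraph{Our Approach.}
We never ask when an update takes effect. With the timestamps erased, a versioned CAS object is just a pointer to an immutable value, and its reads and CASes are easily ordered by times that we call their \emph{anchors}. The remaining task is to merge the orders of all the objects with the snapshots. We give each operation on an object the \emph{epoch}
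\[
\max\{\text{counter at its anchor},\ \text{eventual timestamp of the head node at its anchor}\},
\]
give a snapshot with handle $t$ the epoch $t+\frac12$, and sort by epoch, breaking ties by anchor. The result is a linearization for three reasons.
\begin{enumerate}
\item An operation's epoch lies between the counter values at its invocation and its response, so the sort respects real time.
\item On each object, both terms of the maximum are non-decreasing, so the sort keeps that object's operations in anchor order.
\item An update's epoch is its timestamp, so a snapshot with handle $t$ follows exactly the updates with timestamps at most $t$.
\end{enumerate}

\myparagraph{Contributions.}
The algorithm and the theorem belong to Wei et al. This paper contributes a proof of the whole theorem, under the assumptions above, with the following features.
\begin{itemize}
\item It needs no invariant relating memory to the abstract state, and it never identifies the winning helper. All that it uses about the value of a timestamp is a pair of inequalities.
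\item It treats all objects of a camera at once, including those created during the execution. The original proof first reduces to one object that is initialized in advance.
\end{itemize}

\section{Related Work}

The closest work is the proof of Wei et al.~\cite{WBBFRS}, which is the only earlier proof of this theorem that we know of. We share its elementary observations about the code: the list grows only at its head, a node gets a timestamp before it is superseded, and a traversal needs neither a node newer than the one it starts from nor one older than the initial node. The idea of placing a CAS that loses a race just after the first update that interfered with it is also theirs, as is the argument that this update gets its timestamp in time. We prove all of these facts again. The part we claim as new is the use of epochs to derive linearizability from them.

Ordering events by a counter and breaking ties separately goes back to Lamport~\cite{Lam78}. Reed~\cite{Reed78} used timestamps to order transactions on multiversion data. Sorting by timestamps is also the usual way to linearize the register of Attiya, Bar-Noy and Dolev~\cite{ABD95}; see Aspnes~\cite[Section~17.3]{Asp}. Ekstr\"om and Haridi~\cite{EH16} reordered histories by logical time in order to reason about one register at a time. Enea et al.~\cite{EMPW19} ordered operations on replicated data types by giving a read the largest timestamp visible to it. Our epochs resemble these virtual timestamps. We also include the counter in the maximum, which gives real-time order across different objects.

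Later work has extended the algorithm or designed others. Ben-David et al.~\cite{BBFRSW21} added garbage collection with time and space bounds, and Blelloch and Wei~\cite{BW24} lifted a restriction that was needed to avoid indirection. Jayanti, Jayanti and Jayanti~\cite{JJJ24} and Bashari, Chan and Woelfel~\cite{BCW24} gave snapshots of general read-modify-write objects. We make no claims about those algorithms.

\section{Versioned CAS Objects}

We first recall the behavior required in~\cite{WBBFRS}.

\begin{definition}[Camera and Versioned CAS Objects]
\label{def:spec}
A \emph{versioned CAS object} $O$ is created with an initial value and is tied to one \emph{camera} $S$. A sequence of operations on $S$ and its objects is \emph{legal} if it obeys the following rules.
\begin{itemize}
\item $O.\vrd()$ reports the value of $O$.
\item If $O$ has value \texttt{oldV}, then $O.\vcas(\texttt{oldV},\texttt{newV})$ sets it to \texttt{newV}, returns \texttt{true}, and is called \emph{successful}. Otherwise it changes nothing and returns \texttt{false}.
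\item $S.\takess()$ returns a \emph{handle}. An $O.\readss(t)$ must come after some \takess\ that returns $t$. For every \takess\ $T$ that returns $t$, its response must equal the value of $O$ at $T$.
\end{itemize}
\end{definition}

Processes are asynchronous and may stop at any point. An execution is \emph{linearizable}~\cite{HW90} if, after we give responses to some pending operations and drop the others, its operations can be arranged in a legal sequence that \emph{respects real time}: $A$ precedes $B$ whenever $A$ returns before $B$ is invoked.

\subsection{The Implementation}

Algorithm~\ref{alg} reproduces the code of~\cite{WBBFRS}. The counter \texttt{timestamp} is unbounded, and the marker \texttt{TBD} differs from all of its values. Allocating or freeing a node counts as a constant number of instructions.

\begin{figure}[t]
\footnotesize
\begin{minipage}[t]{.44\textwidth}
\begin{verbatim}
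 1 class Camera {
 2  int timestamp;
 3  Camera() { timestamp = 0; }
 4  int takeSnapshot() {
 5   int ts = timestamp;
 6   CAS(&timestamp, ts, ts+1);
 7   return ts; } }
 8 class VNode {
 9  Value val; VNode* nextv; int ts;
10  VNode(Value v, VNode* n) {
11   val = v; ts = TBD; nextv = n; } };
12 class VersionedCAS {
13  VNode* VHead;
14  Camera* S;
15  VersionedCAS(Value v, Camera* s) {
16   S = s;
17   VHead = new VNode(v, NULL);
18   initTS(VHead); }
19  void initTS(VNode* n) {
20   if(n->ts == TBD) {
21    int curTS = S->timestamp;
22    CAS(&n->ts, TBD, curTS); } }
\end{verbatim}
\end{minipage}\hfill
\begin{minipage}[t]{.52\textwidth}
\begin{verbatim}
31  Value readSnapshot(int ts) {
32   VNode* node = VHead;
33   initTS(node);
34   while(node->ts > ts) node = node->nextv;
35   return node->val; }
36  Value vRead() {
37   VNode* head = VHead;
38   initTS(head);
39   return head->val; }
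40  bool vCAS(Value oldV, Value newV) {
41   VNode* head = VHead;
42   initTS(head);
43   if(head->val != oldV) return false;
44   if(newV == oldV) return true;
45   VNode* newN = new VNode(newV, head);
46   if(CAS(&VHead, head, newN)) {
47    initTS(newN);
48    return true; }
49   else {
50    delete newN;
51    initTS(VHead);
52    return false; } } };
\end{verbatim}
\end{minipage}
\caption{The algorithm of Wei et al.~\cite{WBBFRS}, with its original line numbers.}
\label{alg}
\end{figure}

\myparagraph{Initialization.}
We keep the preconditions of~\cite{WBBFRS}.
\begin{itemize}
\item[(P1)] A camera or versioned CAS object is used only after its constructor has returned.
\item[(P2)] $O.\readss(t)$ is invoked only after $t$ has been returned by a \takess\ on $O$'s camera that was itself invoked after $O$'s constructor returned.
\end{itemize}

\myparagraph{Correctness.}
The following is Theorem~2 of~\cite{WBBFRS}.

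\begin{theorem}
\label{thm:main}
Every execution of Algorithm~\ref{alg} that satisfies (P1) and (P2) is linearizable. In such an execution, each \vrd, \vcas\ and \takess\ takes $O(1)$ instructions. An $O.\readss(t)$ takes $\Theta(1+m)$ instructions, where $m$ counts the successful $O.\vcas$ operations that have been assigned a timestamp greater than $t$ by the time it reads \VHead.
\end{theorem}

A small example shows why the order of the CASes on Line~46 is not enough. Suppose the counter is $0$, and an update $V$ adds a node to one object and pauses. An update $W$ then runs to completion on another object, and after it a \takess\ $T$ returns $0$. Finally, $V$ resumes and records timestamp $1$. The snapshot contains $W$ but not $V$, although $V$ added its node first. The epochs of $W$, $T$ and $V$ will be $0$, $\frac12$ and $1$, which puts them in the right order.

\section{Proof of Correctness}

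Fix an execution, finite or infinite, that satisfies (P1) and (P2). Until the end of the linearizability argument, we consider one camera and all of its objects. Let the events occur at distinct integer times. The state \emph{at} a real time $x$ is the state after all events at times up to and including $x$. We write $\inv(A)$ and $\res(A)$ for the times at which operation $A$ is invoked and returns, and $c(x)$ for the counter at time $x$. Only Line~6 changes the counter, so $c$ is non-decreasing.

\subsection{Version Lists}

Consider an object $O$, and regard its constructor as an operation that sets its initial value. The \emph{head} is the node that \VHead\ points to. Let $n_0,n_1,\ldots$ be the successive heads. Node $n_i$ is \emph{installed} at a time $a_i$, on Line~17 or~46, by an operation called its \emph{installer}. Let $v_i$ be its \texttt{val} field. The fields \texttt{val} and \texttt{nextv} never change. Each installer allocates its own node, and Line~50 frees only nodes that were never shared, so the $n_i$ are distinct and are never freed.

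A node is \emph{stamped} once its \texttt{ts} field differs from \texttt{TBD}. By Lines~20--22, this field changes at most once, and $n$ is stamped by the time any call $\initTS(n)$ returns. Let $t_i$ be the timestamp that $n_i$ eventually receives, or $\infty$ if it receives none.

Our first lemma collects three facts that can be read off the code.

\begin{lemma}
\label{lem:code}
\leavevmode
\begin{enumerate}
\item[(a)] For $i\ge1$, the installer of $n_i$ is a $\vcas(v_{i-1},v_i)$ with $v_{i-1}\ne v_i$. The \texttt{nextv} field of $n_i$ points to $n_{i-1}$, which is stamped before time $a_i$.
\item[(b)] We have $c(a_i)\le t_i$, and $t_i\le c(x)$ if $n_i$ is stamped by time $x$. Hence $t_0\le t_1\le\cdots$.
\item[(c)] If a \takess\ $T$ returns $t$, then $c(\inv(T))\le t$ and $t+1\le c(\res(T))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The installer's CAS on Line~46 replaces $n_{i-1}$, so its variable \texttt{head} is $n_{i-1}$. The claims follow from Lines~42--45.

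(b) \initTS\ is called only on nodes that are already installed. So a finite $t_i$ was read from the counter after $a_i$ and before $n_i$ became stamped. This gives both bounds. With (a), they give $t_{i-1}\le c(a_i)\le t_i$.

(c) $T$ reads $t$ on Line~5. On Line~6 it either increments the counter or finds that the counter has already grown.
\end{proof}

These facts determine what a \readss\ does.

\begin{lemma}
\label{lem:walk}
Suppose an $O.\readss(t)$ reads $n_h$ on Line~32. Then there is a largest index $k$ with $t_k\le t$, and $k\le h$. The loop on Line~34 stops at $n_k$ after following $h-k$ pointers.
\end{lemma}

\begin{proof}
Let $T$ be the \takess\ given by (P2). We use Lemma~\ref{lem:code} throughout. The constructor stamps $n_0$ before $T$ is invoked, so $t_0\le c(\inv(T))\le t$. Any $n_i$ with $i>h$ is installed after $T$ returns, so $t_i\ge c(a_i)\ge c(\res(T))>t$. Thus $k$ exists and $k\le h$. After Line~33, all of $n_0,\ldots,n_h$ are stamped. The loop therefore compares $t$ with $t_h,t_{h-1},\ldots$ in turn and stops at $n_k$.
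\end{proof}

\subsection{Anchors}

\myparagraph{Pending Operations.}
If an installer never returns but its node gets stamped, we treat it as returning at the time of the stamping, with response \texttt{true} if it is a \vcas. This can only add real-time constraints. We drop all other pending operations, although their steps remain in the execution. In the linearizability argument, ``operation'' now means one that has not been dropped.

\myparagraph{Choosing Anchors.}
Each operation $A$ on $O$ gets an \emph{anchor} $r(A)$ between $\inv(A)$ and $\res(A)$.
\begin{itemize}
\item The installer of $n_i$ is anchored at $a_i$.
\item A \emph{loser} is a \vcas\ whose CAS on Line~46 fails. If it read $n_{i-1}$ on Line~41, then $n_i$ was installed between these two steps. It is anchored at $a_i+\frac12$.
\item Any other operation is anchored at its read of \VHead\ on Line~32, 37 or~41.
\end{itemize}
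Only losers can share an anchor, and such ties may be broken in any way. The next lemma says that anchors order $O$ correctly as an ordinary CAS object.

\begin{lemma}
\label{lem:anchor}
\leavevmode
\begin{enumerate}
\item[(a)] For each operation $A$ on $O$, the head at time $r(A)$ is stamped by time $\res(A)$.
\item[(b)] If the operations on $O$ are performed sequentially in anchor order, each \vrd\ and \vcas\ gives the same response as in the execution. The installer of $n_i$ sets the value to $v_i$, and no other operation changes the value.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $n_i$ be the head at $r(A)$. On Line~51, a loser either calls $\initTS(n_i)$ or finds a later head, in which case $n_i$ is already stamped by Lemma~\ref{lem:code}(a). A pending installer satisfies the claim by our convention. Every other operation calls $\initTS(n_i)$ on the line after its anchor.

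(b) By Lemma~\ref{lem:code}(a), the stamped nodes form a prefix of $n_0,n_1,\ldots$. Their installers are the constructor, $\vcas(v_0,v_1)$, $\vcas(v_1,v_2)$, and so on, and these succeed when performed in this order. Now let $A$ be any other operation, and let $n_i$ be the head at $r(A)$. By (a), the installer of $n_i$ was not dropped, so it is the last installer before $A$. It suffices to check that, on value $v_i$, $A$ gives its actual response and changes nothing. A \vrd\ returns $v_i$. A \vcas\ that returns \texttt{false} on Line~43 has $\texttt{oldV}\ne v_i$. One that returns \texttt{true} on Line~44 has $\texttt{oldV}=\texttt{newV}=v_i$. A loser returns \texttt{false} and has $\texttt{oldV}=v_{i-1}\ne v_i$.
\end{proof}

\subsection{Sorting by Epochs}

It remains to merge the anchor orders of all the objects with the snapshots.

\begin{proof}[Proof (Theorem~\ref{thm:main})]
For an operation $A$ on an object $O$, define its \emph{epoch} to be
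\[
e(A)=\max\{c(r(A)),\,t_i\},\qquad\text{where $n_i$ is the head of $O$ at time $r(A)$.}
\]
For a \takess\ $T$ that returns $t$, let $e(T)=t+\frac12$ and $r(T)=\inv(T)$. Let $L$ list all the operations in lexicographic order of $(e,r)$, with ties broken arbitrarily.

\myparagraph{Real Time.}
Every operation $A$ satisfies
\[
c(\inv(A))\le e(A)\le c(\res(A)).
\]
For a \takess, this follows from Lemma~\ref{lem:code}(c). For any other operation, $c(r(A))$ lies between the two bounds, and $t_i\le c(\res(A))$ by Lemmas~\ref{lem:anchor}(a) and~\ref{lem:code}(b). So if $A$ returns before $B$ is invoked, then $e(A)\le e(B)$ and $r(A)<r(B)$, and $A$ precedes $B$ in $L$. In particular, each operation has finitely many predecessors, and (P1) and (P2) still hold in $L$.

\myparagraph{Current Values.}
For a fixed object, both terms of the maximum are non-decreasing functions of $r(A)$, the second by Lemma~\ref{lem:code}(b). So $L$ lists the operations on that object in anchor order. By Lemma~\ref{lem:anchor}(b), every \vrd\ and \vcas\ has the correct response in $L$.

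\myparagraph{Snapshots.}
Consider an $O.\readss(t)$. By Lemma~\ref{lem:walk}, it returns $v_k$, where $k$ is the largest index with $t_k\le t$. Let $T$ be any \takess\ that returns $t$. The installer of $n_i$ has epoch $\max\{c(a_i),t_i\}=t_i$, which is an integer, so it precedes $T$ in $L$ exactly when $t_i\le t$. The last installer on $O$ before $T$ is therefore that of $n_k$, and the value of $O$ at $T$ is $v_k$. Thus $L$ is legal and is a linearization.

\myparagraph{Several Cameras.}
Different cameras and their objects share no state, so their sequences combine by the usual locality argument~\cite{HW90}. Explicitly, label each operation with the latest invocation time among itself and its predecessors in its own sequence. The labels are non-decreasing along that sequence, and each lies in its operation's interval because the sequence respects real time. Merging the sequences by label gives a linearization of the whole execution.

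\myparagraph{Time Bounds.}
The only loop in the code is on Line~34, so \vrd, \vcas\ and \takess\ take $O(1)$ instructions. Consider an $O.\readss(t)$, with $h$ and $k$ as in Lemma~\ref{lem:walk}. When it reads \VHead, the installed nodes with $t_i>t$ are exactly $n_{k+1},\ldots,n_h$, by Lemma~\ref{lem:code}(b). Each was installed by a different successful \vcas, and all except possibly $n_h$ are already stamped. Hence $m\le h-k\le m+1$, and the operation takes $\Theta(1+m)$ instructions.
\end{proof}

\end{document}
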